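# A Short Proof of Covariance Steering and Stabilization for an Interconnected $n+m$ Hyperbolic PDE–SDE System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velho, Auriol, Boussaada and Bonalli studied a controllable linear SDE with additive noise, actuated through $n+m$ coupled transport equations. We give shorter, self-contained proofs of their main results. We reduce the interconnection to an SDE with input delays by solving the PDE in the space direction, without kernel equations. For this SDE, one Gramian formula assigns, after the largest delay, any mean and any covariance strictly above an explicit threshold. A predictor feedback makes the mean of the whole state decay exponentially and keeps its variance bounded. These estimates hold in $L^2$ at all times. They hold pointwise in space for bounded initial data, or for square-integrable data after an explicit transient. Under full actuation and with diagonal weights, the quadratic cost tends to its lower bound as the control penalty vanishes.

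## 1. Introduction

A plant actuated through transport equations behaves much like a plant with delayed inputs. This links predictor feedback [1] to backstepping for hyperbolic systems [2] and for their interconnections with ODEs [3]. If the plant is a stochastic differential equation (SDE), recent noise cannot be counteracted, so the variance has a lower bound. That bound was computed for one input delay in [4] and for a $2\times2$ hyperbolic actuator in [5].

The closest work is that of Velho, Auriol, Boussaada and Bonalli [6], who treat $n+m$ transport equations. Their proofs use kernel equations, an explicit solution of a stochastic target system, an external stochastic controllability theorem, and six inductions, several of which rely on [4, 5]. The later work [7] concerns parabolic actuators. We know of no other proof of the results of [6].

We prove its three main results again. The SDE is assumed controllable throughout.

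- **Steering** ([6, (22) and Theorem 4.5]). For the delayed SDE, one measurability observation gives the lower bound. One explicit control then assigns the mean and the entire covariance matrix, at any time beyond the largest delay.
- **Stabilization** ([6, Theorem 4.6]). The feedback of [6] stabilizes the mean with bounded variance. Its backstepping part can be replaced by any bounded state feedback, including zero, if a prediction term is added. For square-integrable data, the pointwise estimate starts later than stated in [6], and Remark 4.4 shows that it must.
- **Optimal control** ([6, Theorems 5.3 and 5.4]). Under the full actuation assumption of [6], a first-order filter gives a minimizing sequence.

The main simplification is to read the PDE as an evolution in $x$. One lemma then both constructs the tracking input and bounds the PDE state. Beyond it, we use only Picard iteration, Gronwall's lemma, the Itô isometry, the stochastic Fubini theorem and controllability Gramians.

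Several ingredients are borrowed. Exchanging $t$ and $x$ is Li's method for nodal profile control [8], and decay of a boundary profile is transferred to the solution in [9]. Related deterministic predictive designs appear in [10, 11]. Separating a predictable part from independent recent noise goes back to minimum variance control [12] and is central to [4–6]. The block coordinates, the block predictors and their cascade analysis, and the use of a Gramian to cancel an already known term come from [6].

Section 2 states the problem and Section 3 reduces it to a delayed SDE. Section 4 covers steering and stabilization, and Section 5 the quadratic cost. Proofs longer than a few lines are in the Appendix.

## 2. Problem Formulation

### 2.1. Notations

Let $W$ be a scalar Wiener process relative to a filtration $(\mathcal F_t)$ satisfying the usual conditions. The set $\mathcal U$ consists of the progressively measurable $\mathbb R^m$-valued processes with $\mathbb E\int_0^T|U|^2dt<\infty$ for every $T$. They are extended by zero to negative times.

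For a random vector, $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$. Let $p\in\{2,\infty\}$. For a process $S$, $\|S\|_{p,T}$ is the $L^p(0,T)$ norm of $t\mapsto\|S(t)\|$. For a state $z=(X,w)$, $\|z\|_p$ is $\|X\|$ plus the $L^p(0,1)$ norm of $x\mapsto\|w(x)\|$. Constants $C$ and $C_T$ do not depend on the initial state or on the noise intensity.

### 2.2. Equations

The state is $z=(X,w)$, with $X\in\mathbb R^N$ and $w=(u,v)\in L^2(0,1;\mathbb R^{n+m})$. Writing $y(t)=v(t,0)$, the system is

$$
\begin{cases}
dX=(AX+By)\,dt+\sigma(t)\,dW_t,\\
w_t+\Lambda w_x=\Sigma(x)w,\\
u(t,0)=Qy(t)+MX(t),\\
v(t,1)=Ru(t,1)+V(t).
\end{cases}\tag{1}
$$

Here $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n,-\mu_1,\dots,-\mu_m)$, with $0<\lambda_1<\dots<\lambda_n$ and $0<\mu_1<\dots<\mu_m$. The matrix $\Sigma$ is continuous, and $\sigma\in L^\infty(0,\infty;\mathbb R^N)$ is deterministic. The initial state $z_0$ is $\mathcal F_0$-measurable, with $\|z_0\|_2<\infty$. The PDE is understood in integrated form along characteristics. We set $h=1/\mu_1$.

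**Assumption 2.1.** $(A,B)$ is a controllable pair.

### 2.3. Objective

We first choose $V$ so that $y$ follows a new input $U$, up to delays and noise. We then use $U$ to assign the mean and covariance of $X$, to stabilize $z$, or to minimize a quadratic cost. As in [6], the covariance bound depends on the first choice and holds for every $U$.

## 3. Tracking within the PDE

### 3.1. Preliminary feedback and well-posedness

Let $\mathcal K$ be any bounded linear map from the state space to $\mathbb R^m$, and set

$$V=V_{PDE}+V_{\rm eff},\qquad V_{PDE}(t)=-Ru(t,1)+\mathcal Kz(t).\tag{2}$$

**Lemma 3.1.** *For $V_{\rm eff}\in\mathcal U$, system (1)–(2) has a unique adapted solution. For $p\in\{2,\infty\}$,*

$$\sup_{t\le T}\|z(t)\|_p+\|y\|_{p,T}\le C_T\big(\|z_0\|_p+\|V_{\rm eff}\|_{p,T}+\|\sigma\|_\infty\big).\tag{3}$$

*When $V_{\rm eff}=0$, the output $y$ equals*

$$y^0(t)=f^0(t)+\int_0^tG^0(t-s)\sigma(s)\,dW_s,\tag{4}$$

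*where $f^0$ and $G^0(\cdot)e$ are the noise-free outputs from the initial states $z_0$ and $(e,0)$. The matrix $G^0$ is locally bounded.*

*Proof.* See Appendix A.1.

### 3.2. Solving the PDE in the space direction

Let $I(t,x)=[t-x/\lambda_1,\ t+x/\mu_1]$. For an interval $J$, let $\Delta_J$ be the set of $(t,x)\in\mathbb R\times[0,1]$ with $I(t,x)\subset J$.

**Lemma 3.2.** *Given a square-integrable, possibly random, function $g$ on $J$, the equation $w_t+\Lambda w_x=\Sigma w$ has a unique solution on $\Delta_J$ with $w(\cdot,0)=g$. On each section $x=\mathrm{const}$, the $L^2$ norm of $\|w\|$ is at most $C$ times that of $\|g\|$ on $J$. Moreover,*

$$\|w(t,x)\|\le C\sup_{s\in I(t,x)}\|g(s)\|.\tag{5}$$

*Proof.* See Appendix A.2.

**Lemma 3.3.** *For $S\in\mathcal U$, exactly one input $V_{\rm eff}=\mathcal TS$ yields $y=S(\cdot-h)$ when $z_0=0$ and $\sigma=0$. The operator $\mathcal T$ is linear and causal, it maps $\mathcal U$ into $\mathcal U$, and $\|\mathcal TS\|_{p,T}\le C_T\|S\|_{p,T}$ for $p\in\{2,\infty\}$.*

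*Proof.* Put $y=S(\cdot-h)$, solve $\dot X=AX+By$ from rest, and set $g=(Qy+MX,\,y)$. Lemma 3.2, applied on increasing intervals, gives $w$ on $\mathbb R\times[0,1]$. Since $g$ vanishes before time $h$, $w$ vanishes where $t+x/\mu_1<h$. Thus $z=(X,w)$ starts from rest and solves (1)–(2) with

$$\mathcal TS(t):=v(t,1)-\mathcal Kz(t).$$

On $[0,T]$, this input depends only on $g$ up to time $T+h$, hence only on $S$ up to time $T$. Lemma 3.2 gives the bounds. For uniqueness, extend any solution from rest by zero to $t<0$. Then $y$ determines $X$ and $g$, hence $w$ and $V_{\rm eff}$. ∎

### 3.3. A delayed SDE

The prediction of the free output (4) is

$$\pi(t)=\mathbb E[y^0(t+h)\mid\mathcal F_t]=f^0(t+h)+\int_0^tG^0(t+h-s)\sigma(s)\,dW_s,\qquad t\ge0.$$

It is a causal function of the state, because $\sigma\,dW=dX-(AX+By)\,dt$. Given $U\in\mathcal U$, choose

$$V_{\rm eff}=\mathcal T(U-\pi).\tag{6}$$

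By linearity, $y=y^0+U(\cdot-h)-\pi(\cdot-h)$. The subtraction removes the parts of $f^0$ and $G^0$ beyond $h$. With $f=\mathbf 1_{[0,h]}f^0$, $G=\mathbf 1_{[0,h]}G^0$ and all $h_i=h$, we obtain

$$
\begin{gathered}
dX=(AX+By)\,dt+\sigma\,dW,\qquad y_i(t)=U_i(t-h_i)+f_i(t)+r_i(t),\\
r(t)=\int_0^tG(t-s)\sigma(s)\,dW_s.
\end{gathered}\tag{7}
$$

**The controller of [6] is a special case of (6).** Its term $V_{PDE}$ has the form (2). Its kernels are chosen so that, without noise, the transformed state $\beta$ satisfies

$$\beta_t-\operatorname{diag}(\mu_i)\beta_x=\Omega(x)\beta,\qquad\beta(t,0)=y(t),\qquad\beta(t,1)=V_{\rm eff}(t),$$

with $\Omega$ strictly upper triangular. Backward characteristics from the region $t>(1-x)/\mu_1$ stay in that region and end at $x=1$. So if $V_{\rm eff}=0$, the components $\beta_m,\dots,\beta_1$ vanish there in turn. Hence $f^0$ and $G^0$ vanish after time $h$, and $\pi=0$.

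Formula [6, (9)], whose $F_{ij}$ stand for the kernels of the map $V_{\rm eff}\mapsto\beta(\cdot,0)$, is the equation $\beta(t,0)=U(t-h)$ solved for $V_{\rm eff}$. By uniqueness it is $\mathcal TU$. The kernels serve only for this identification, since (6) is defined for every $\mathcal K$.

When $\Omega=0$, [6] also considers the law $V_{\rm eff}=U$. It gives $y_i=U_i(\cdot-1/\mu_i)+y_i^0$. After reversing the order of the components, this is (7) with $h_i=1/\mu_{m+1-i}$.

By a *tracking law* we mean either this law or (6). In both cases, Lemmas 3.1 and 3.3 give

$$\|f\|_{2,h}\le C\|z_0\|_2,\qquad\|V_{\rm eff}\|_{p,T}\le C_T\big(\|U\|_{p,T}+\|z_0\|_p+\|\sigma\|_\infty\big).\tag{8}$$

From now on, (7) may have any delays $0<h_1\le\dots\le h_m=h$, any bounded $G$, and any square-integrable $\mathcal F_0$-measurable $f$, with $G$ and $f$ zero after time $h$. This includes the systems [6, (12)–(13)], where $f$ is the initial input history.

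## 4. Covariance Steering of the SDE

### 4.1. The lower bound

Let $B_j$ be the columns of $B$, and let

$$E_i=\operatorname{span}\{A^kB_j:\ k\ge0,\ j\le i\}.$$

These subspaces are $A$-invariant and increase to $E_m=\mathbb R^N$. Choose coordinates $X=(X_1,\dots,X_m)$ whose first $i$ blocks span $E_i$, allowing empty blocks. Write $X_i=P_iX$.

In these coordinates $A$ and $B$ are block upper triangular. Each pair $(A_{ii},B_{ii})$ is controllable, since the vectors $A^kB_i$ span $E_i/E_{i-1}$. These are the coordinates called $Z$ in [6, Theorem 4.1]. They satisfy

$$P_ie^{A\tau}B_j=0\qquad(j<i).\tag{9}$$

Variation of constants and the stochastic Fubini theorem give $X=X^0+LU$, where

$$
\begin{aligned}
X^0(t)&=e^{At}X(0)+\int_0^te^{A(t-s)}Bf(s)\,ds+\int_0^t\Phi(t-s)\sigma(s)\,dW_s,\\
LU(t)&=\sum_j\int_0^te^{A(t-s)}B_jU_j(s-h_j)\,ds,
\end{aligned}\tag{10}
$$

and $\Phi$ solves $\Phi'=A\Phi+BG$ with $\Phi(0)=I$. Set $\Gamma_i=P_i\Phi$. On $[0,h_i]$, the recursion [6, (21)] is the variation-of-constants formula for these block rows. For $t\ge h_i$, define

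$$
\Xi_i(t)=\int_{t-h_i}^t\Gamma_i(t-s)\sigma(s)\,dW_s,\qquad
\Sigma^{(i)}_{\min}(t)=\int_{t-h_i}^t\Gamma_i(t-s)\sigma(s)\sigma(s)^T\Gamma_i(t-s)^Tds.
$$

**Theorem 4.1.** *For every $U\in\mathcal U$ and $t\ge h_i$, the solution of (7) satisfies*

$$\operatorname{Cov}X_i(t)=\Sigma^{(i)}_{\min}(t)+\operatorname{Cov}\big(X_i(t)-\Xi_i(t)\big)\succeq\Sigma^{(i)}_{\min}(t).$$

*Proof.* By (9), $P_iLU(t)$ involves only $U_j(s-h_j)$ with $j\ge i$ and $s\le t$. So by (10), $X_i(t)-\Xi_i(t)$ is $\mathcal F_{t-h_i}$-measurable. The variable $\Xi_i(t)$ is independent of $\mathcal F_{t-h_i}$ and has covariance $\Sigma^{(i)}_{\min}(t)$. ∎

The inequality, printed as strict in [6], can be an equality: take $\sigma=0$ and deterministic data and control.

### 4.2. Finite-time controllability

Let $\Sigma_{\min}(T)$ be the covariance of $(\Xi_1(T),\dots,\Xi_m(T))$. Its diagonal blocks are the $\Sigma^{(i)}_{\min}(T)$.

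**Theorem 4.2.** *Under Assumption 2.1, let $T>h$, $x_T\in\mathbb R^N$, and let $\Sigma_T$ be symmetric positive definite. There is $U\in\mathcal U$ for which the solution $X(T)$ of (7) is Gaussian, with*

$$\mathbb EX(T)=x_T,\qquad\operatorname{Cov}X(T)=\Sigma_T+\Sigma_{\min}(T).$$

The diagonal blocks of this identity are [6, Theorem 4.5].

*Proof.* All blocks are corrected together, by inputs that reach the SDE during $[T-\varepsilon,T]$. See Appendix A.3.

### 4.3. Stabilization of the interconnection

Using the delays $h_i$ of (7), define the predictors and the feedback

$$Y_i(t)=X_i(t)+\int_{t-h_i}^te^{A_{ii}(t-s-h_i)}B_{ii}U_i(s)\,ds,\qquad U_i=-K_iY_i,\tag{11}$$

with $U_i=0$ for an empty block. Let $H_i=A_{ii}-e^{-A_{ii}h_i}B_{ii}K_i$. The pair $(A_{ii},e^{-A_{ii}h_i}B_{ii})$ is controllable, so the spectrum of $H_i$ can be assigned.

**Theorem 4.3.** *Under Assumption 2.1, apply a tracking law with the feedback (11) to system (1). Suppose all eigenvalues of the $H_i$ have real part less than $-\nu<0$. Then the closed loop has a unique solution. For $p\in\{2,\infty\}$ and $t\ge0$,*

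$$\|z(t)\|_p\le C\big(e^{-\nu t}\|z_0\|_p+\|\sigma\|_\infty\big),\qquad\|\mathbb Ez(t)\|_p\le Ce^{-\nu t}\|\mathbb Ez_0\|_p.\tag{12}$$

*For $t>t_0:=1/\mu_1+1/\lambda_1$ and all $x\in[0,1]$,*

$$\|w(t,x)\|\le C\big(e^{-\nu t}\|z_0\|_2+\|\sigma\|_\infty\big),\qquad|\mathbb Ew(t,x)|\le Ce^{-\nu t}\|\mathbb Ez_0\|_2.\tag{13}$$

*Proof.* We bound $X$ and $y$, and then (5) bounds $w$. See Appendix A.4.

**Remark 4.4.** The estimate [6, (3)] is stated pointwise in $x$ for $t>1/\mu_1$. With the supremum norm on the initial data, it is (12) for $p=\infty$. With the $L^2$ norm on the initial data, it is false before $t_0$, and (13) is the correct form.

To see this, take $n=m=1$, $\Sigma=0$, $M=R=0$ and $Q=1$. Whatever the control, $u(t,x)=v_0(\mu_1(t-x/\lambda_1))$ when $0<t-x/\lambda_1<h$. For each $t\in(h,t_0)$ this holds on an interval of $x$, and a square-integrable $v_0$ need not be bounded there.

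## 5. Optimal Control of the SDE

### 5.1. A minimizing sequence

The following is the full actuation hypothesis of [6, Assumption 5.1].

**Assumption 5.1.** $m=N$, and each block $X_i$ is scalar.

Then $A$ and $B$ are upper triangular, and $B$ is invertible. Fix $T>h$ and bounded weights $q_i(t)\ge0$.

**Theorem 5.2.** *Under Assumptions 2.1 and 5.1, there are controls $U^k\in\mathcal U$ whose solutions of (7) satisfy, for every $i$,*

$$\int_{h_i}^T\mathbb E|X^k_i(t)-\Xi_i(t)|^2dt\to0.$$

*Hence $\int_{h_i}^Tq_i\operatorname{Var}X_i^k\,dt$ and $\int_{h_i}^Tq_i\,\mathbb E|X_i^k|^2dt$ both tend to $\int_{h_i}^Tq_i\Sigma^{(i)}_{\min}dt$.*

*Proof.* See Appendix A.5.

### 5.2. Vanishing control penalty

The blockwise statement [6, Theorem 5.4] and its proof use one weight for each block. Accordingly, set

$$J^{(i)}(U)=\int_h^Tq_i\,\mathbb E|X_i|^2dt,\qquad J^{(i)}_{\min}=\int_h^Tq_i\Sigma^{(i)}_{\min}dt,$$

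$$J_\rho(U)=\sum_iJ^{(i)}(U)+\rho\,\mathbb E\int_0^{T-h}|U|^2dt.$$

**Theorem 5.3.** *Under Assumptions 2.1 and 5.1, $\inf J_\rho\to\sum_iJ^{(i)}_{\min}$ as $\rho\downarrow0$. Suppose $U_\rho$ minimizes $J_\rho$, or comes within $o(1)$ of the infimum. Then $J^{(i)}(U_\rho)\to J^{(i)}_{\min}$ for every $i$, and the penalty term tends to zero.*

*Proof.* We use the comparison argument of [4, Lemma 10]. Theorem 4.1 gives $J^{(i)}\ge J^{(i)}_{\min}$. For each $k$, $\limsup_{\rho\downarrow0}\inf J_\rho\le\sum_iJ^{(i)}(U^k)$, which tends to $\sum_iJ^{(i)}_{\min}$ by Theorem 5.2. So the nonnegative quantities $J^{(i)}(U_\rho)-J^{(i)}_{\min}$ and the penalty have a sum that tends to zero. ∎

## 6. Conclusion

The results of [6] rest on two facts. The trace at $x=0$ determines the PDE state over a finite time window, and the $i$-th block of the SDE is unaffected by the inputs of smaller index. Neither requires backstepping. Backstepping remains useful in practice because it makes $\pi$ vanish, whereas for other choices of $\mathcal K$ the process $\pi$ may grow. We make no claim about robustness.

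## Appendix

### A.1. Proof of Lemma 3.1

Given an adapted $\tilde z=(\tilde X,\tilde w)$, define $z$ with initial value $z_0$ in three steps:

1. Solve for $v$, with source taken from $\Sigma\tilde w$ and with $v(t,1)=\mathcal K\tilde z+V_{\rm eff}$. This gives $y$.
2. Solve for $u$, with source taken from $\Sigma\tilde w$ and with $u(t,0)=Qy+M\tilde X$.
3. Integrate $dX=(A\tilde X+By)\,dt+\sigma\,dW$.

For a scalar transport equation, the formula along characteristics bounds the state and the outgoing trace in $L^2$ by the initial value, the incoming trace and the source. Let $D_p$ be the bracket in (3). For $t\le T$ we get

$$\|z(t)\|_2^2+\|y\|_{2,t}^2\le C_T\Big(D_2^2+\int_0^t\|\tilde z(s)\|_2^2\,ds\Big).$$

Differences satisfy the same inequality without $D_2$. Picard iteration and Gronwall's lemma give existence, uniqueness and (3) for $p=2$.

In particular, $X$ and $\mathcal Kz$ are bounded in mean square. For $p=\infty$, treat them as known and iterate on $w$ alone. The same formula gives

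$$\|z(t)\|_\infty+\|y\|_{\infty,t}\le C_T\Big(D_\infty+\int_0^t\|\tilde z(s)\|_\infty\,ds\Big),$$

and we conclude as before.

Finally, the noise-free solutions from the states $(e,0)$ are locally bounded by (3). Extend them by zero to $t<0$ and convolve their integrated equations with $\sigma\,dW$. By the stochastic Fubini theorem, the convolution solves (1)–(2) with $z_0=0$ and $V_{\rm eff}=0$. Adding the noise-free solution from $z_0$ gives (4). ∎

### A.2. Proof of Lemma 3.2

Let $c_k$ be the diagonal entries of $\Lambda$. Along characteristics, the problem reads

$$w_k(t,x)=g_k\Big(t-\frac x{c_k}\Big)+\frac1{c_k}\int_0^x(\Sigma w)_k\Big(t-\frac{x-\xi}{c_k},\,\xi\Big)d\xi.$$

Since $-1/\mu_1\le1/c_k\le1/\lambda_1$, we have $I(t-(x-\xi)/c_k,\xi)\subset I(t,x)$. So this is a Volterra equation in $x$ that involves only points of $\Delta_J$.

On the section at $x$, in either the $L^2$ or the supremum norm, the $j$-th term of its Neumann series is at most $C(Cx)^j/j!$ times the norm of $g$ on $J$. The series therefore converges and satisfies both bounds. For (5), take $J=I(t,x)$. Gronwall's lemma in $x$ gives uniqueness. ∎

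### A.3. Proof of Theorem 4.2

**The target.** For $0<\varepsilon<T-h$, let $\Xi^\varepsilon$ have blocks

$$\Xi_i^\varepsilon=\int_{T-h_i-\varepsilon}^T\Gamma_i(T-s)\sigma(s)\,dW_s.$$

As $\varepsilon\to0$, its covariance tends to $\Sigma_{\min}(T)$. Fix $\varepsilon$ so small that

$$D=\Sigma_T+\Sigma_{\min}(T)-\operatorname{Cov}\Xi^\varepsilon\succ0.$$

Let $\zeta$ be $D^{1/2}$ times the vector of normalized increments of $W$ over $N$ disjoint subintervals of $[0,T-h-\varepsilon]$. It is independent of $\Xi^\varepsilon$, so $x_T+\zeta+\Xi^\varepsilon$ has the required law. It remains to find $U$ with

$$LU(T)=\eta:=x_T+\zeta+\Xi^\varepsilon-X^0(T).$$

**The control.** Write $\eta=\sum_i\eta_i$, where $\eta_i=P_i^TP_i\eta\in E_i$. By (10), $\eta_i$ is $\mathcal F_{T-h_i-\varepsilon}$-measurable. The Gramian

$$\mathcal G_i=\sum_{j\le i}\int_0^\varepsilon e^{As}B_jB_j^Te^{A^Ts}ds$$

has kernel $E_i^\perp$, hence range $E_i$. With $\dagger$ denoting the pseudoinverse, set

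$$U_j(t-h_j)=\mathbf 1_{[T-\varepsilon,T]}(t)\,B_j^Te^{A^T(T-t)}\sum_{i\ge j}\mathcal G_i^\dagger\eta_i.$$

The component $U_j$ vanishes before time $T-h_j-\varepsilon$, and every $\eta_i$ with $i\ge j$ is known by then. So $U\in\mathcal U$. Exchanging the two sums gives $LU(T)=\sum_i\mathcal G_i\mathcal G_i^\dagger\eta_i=\eta$. ∎

### A.4. Proof of Theorem 4.3

The mean $\mathbb Ez$ solves the same closed loop with $\sigma=0$ and initial state $\mathbb Ez_0$. It therefore suffices to prove the first inequalities in (12) and (13).

Let $b(t)=e^{-\nu t}\|z_0\|_2+\|\sigma\|_\infty$, and call a process *tame* if its norm is at most $Cb(t)$ for $t\ge0$. Tameness is preserved by sums, delays, and integration against a bounded kernel over $[t-h,t]$. It is also preserved by convolution with $e^{H_it}$, which decays at a rate greater than $\nu$. The process $r$ is tame by the Itô isometry.

**The SDE.** Differentiating (11) gives

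$$dY_i=(H_iY_i+P_iBf+d_i)\,dt+P_i\sigma\,dW,\qquad Y_i(0)=X_i(0),$$

$$d_i=P_iBr+\sum_{j>i}\big(A_{ij}X_j+B_{ij}U_j(\cdot-h_j)\big).$$

In the variation-of-constants formula for $Y_i$, the contributions of $X_i(0)$, $f$ and $\sigma\,dW$ are tame, by (8), the support of $f$, and the Itô isometry. So if $d_i$ is tame, then $Y_i$ is tame, and by (11) so are $U_i$ and $X_i$. Taking $i=m,\dots,1$ in turn determines $X$ and $U$ uniquely and shows that they are tame. The tracking law and Lemma 3.1 then determine $w$.

**The PDE.** For $s>h$ we have $f(s)=0$. By (7), the trace $g=(Qy+MX,y)$ then satisfies $\|g(s)\|\le Cb(s)$. If $t>t_0$, then $I(t,x)\subset(h,\infty)$, so (5) gives

$$\|w(t,x)\|\le Cb(t-1/\lambda_1)\le Cb(t).$$

This proves (13), and (12) for $t>t_0$. For $t\le t_0$, (12) follows from (3), (8) and the tameness of $U$. ∎

In [6] the controller starts from a nonzero history of $U$, which is a bounded linear function of $z_0$. This only adds terms of the same kind as $f$, supported in $[0,h]$, and the proof is unchanged.

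### A.5. Proof of Theorem 5.2

Set $a_i(t)=\mathbf 1_{\{t\ge h_i\}}\big(\Xi_i(t)-X_i^0(t)\big)$. By (10), $a_i(\cdot+h_i)$ is adapted and mean-square continuous, so we may take it progressively measurable. Let

$$\dot a^k=k(a-a^k),\qquad a^k(0)=0.$$

Then $a^k$ is the convolution of $a$ with the approximate identity $ke^{-kt}\mathbf 1_{\{t\ge0\}}$. Hence $\|a^k-a\|_{2,T}\to0$. Define

$$U_i^k(t-h_i)=P_iB^{-1}\big(\dot a^k(t)-Aa^k(t)\big).$$

Since $A$ and $B^{-1}$ are upper triangular, the right side involves only $a_j(s)$ with $j\ge i$ and $s\le t$. It vanishes for $t<h_i$ and is $\mathcal F_{t-h_i}$-measurable afterwards, so $U^k\in\mathcal U$.

By construction, $LU^k=a^k$. Thus $X_i^k-\Xi_i=a_i^k-a_i$ on $[h_i,T]$, which tends to zero in mean square. The last assertion follows because $\Xi_i(t)$ is centered with variance $\Sigma^{(i)}_{\min}(t)$. ∎
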